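# On the Sample Complexity of Learning Unrestricted Embeddings under Pairwise Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a map into the unit ball of $\mathbb R^d$ that nearly minimizes a pairwise loss. Every measurable map is allowed as a competitor, and nothing is assumed about the input space or the distribution. Although uniform convergence fails, we show that the problem is learnable, and we determine its sample complexity up to logarithmic factors. It is $\min\{d/\epsilon^2,\epsilon^{-4}\}$ for losses that are Lipschitz in the inner product of the two embeddings, and $\min\{d/\epsilon^2,\epsilon^{-3}\}$ for smooth ones. The upper bounds come from an online to batch conversion that extends any embedding of the sample to the whole domain. The lower bounds hold for all learners and use locally checkable codes. The same rates govern how well the sample optimum approximates the population optimum.

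## 1. Introduction

Many unsupervised methods assign a vector to each data point and score the assignment on pairs. In contrastive learning, for instance, one is given a similarity function $s(x,x')\in\{\pm1\}$ and seeks an encoder $f$ with a small value of $\mathbb E\,\psi(s(x,x')\langle f(x),f(x')\rangle)$, where $\psi$ is the hinge or logistic loss. Multidimensional scaling, hashing and correlation clustering have objectives of the same kind. Often the vectors of the training points are optimized freely, or by a model rich enough to place them anywhere.

Existing generalization bounds for such objectives depend on the capacity of the hypothesis class (Clémençon et al., 2008; Kar et al., 2013; Arora et al., 2019), and are vacuous for the class of all maps. A freely optimized embedding also does not say where a new point should go. Out-of-sample extensions and consistency theorems are available for spectral methods (Bengio et al., 2003; von Luxburg et al., 2008), but they rely on the eigenvalue structure of those methods.

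The closest general results concern subsampling of dense constraint satisfaction problems (Goldreich et al., 1998; Alon et al., 2003; Mathieu & Schudy, 2008). For a constant number of labels, the optimal sample size $\epsilon^{-2}$ was obtained recently (Bender & Krauthgamer, 2026; Bei & Wu, 2026; see also He, 2026). Bernasconi et al. (2026) give bounds that are polylogarithmic in the number of labels. For vector labels and payoffs that are Lipschitz in inner products, Barak et al. (2011) showed that $\mathrm{poly}(1/\epsilon)$ points preserve the optimal value, with an unspecified exponent. To our knowledge, the correct exponent and the correct dependence on $d$ have remained open, both for the value and for learning an encoder.

We determine both up to logarithmic factors. The answer is unlike the one for a constant number of labels: in high dimension the exponent exceeds 2, and it depends on the smoothness of the loss.

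**Our Contributions:**

(a) We give a procedure that extends any $d$-dimensional embedding of $n$ sample points to the population, at a cost of $\tilde O(\sqrt{d/n})$ in risk.

(b) We obtain dimension independent excess risk bounds of $\tilde O(n^{-1/4})$ for Lipschitz losses and $\tilde O(n^{-1/3})$ for smooth losses.

(c) We prove lower bounds for all learners that match (a) and (b) up to logarithmic factors. The rate $n^{-1/2}$ is unattainable even for polynomial losses of constant degree.

(d) We show that the same rates are tight for the sample optimum. For i.i.d. samples and one vector per point, the exponent in the subsampling theorem of Barak et al. is therefore 4.

## 2. Problem Setup

Let $\mu$ be an unknown distribution on a measurable space $\mathcal X$. Let $B_d$ be the unit ball of $\mathbb R^d$, where $d=\infty$ stands for $\ell_2$. A *loss* is a measurable function $\ell:\mathcal X\times\mathcal X\times[-1,1]\to[-1,1]$ that is symmetric in its first two arguments. The learner can evaluate it on any pair of points, as is the case for unsupervised objectives.

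For $\beta\in[1,2]$, we call the loss *$\beta$-regular* if every $\psi=\ell(x,x',\cdot)$ is 1-Lipschitz and, when $\beta>1$, is differentiable with
$$|\psi'(t)-\psi'(t')|\le|t-t'|^{\beta-1}.$$
Thus $\beta=1$ gives Lipschitz losses and $\beta=2$ gives smooth ones. No regularity in $x$ or $x'$ is required.

An *encoder* is a possibly randomized measurable map $f:\mathcal X\to B_d$. Its risk is
$$\mathcal L(f)=\mathbb E\,\ell(x,x',\langle a,a'\rangle),$$
where $(x,a)$ and $(x',a')$ are independent, with $x\sim\mu$ and $a\sim f(x)$. Let $\mathcal L^*$ be the infimum over all encoders. The *excess risk* of $f$ is $\mathcal L(f)-\mathcal L^*$.

Given an i.i.d. sample $S=(x_1,\dots,x_n)$ with $n\ge2$, the empirical risk of an embedding $\mathbf a=(a_1,\dots,a_n)\in B_d^n$ is
$$\hat{\mathcal L}(\mathbf a)=\frac1{n^2}\sum_{i,j}\ell(x_i,x_j,\langle a_i,a_j\rangle).$$
We denote its minimum by $\hat{\mathcal L}^*$. Applying a fixed encoder to the sample shows that
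$$\mathbb E\hat{\mathcal L}^*\le\mathcal L^*+2/n.\tag{1}$$

Our bounds are stated in terms of
$$d_*=\min\{d,\,n^{1/(\beta+1)}\},\qquad r_{n,d}=\sqrt{d_*/n}=\min\Big\{\sqrt{d/n},\ n^{-\beta/(2\beta+2)}\Big\}.$$
The letter $C$ and the $O(\cdot)$ notation stand for absolute constants. Variables $\epsilon_i$ are independent uniform signs.

## 3. Online to Batch Conversion for Unrestricted Encoders

Empirical risk says nothing about the risk of a general encoder. If $\mu$ has no atoms and $\ell(x,x',t)=t$, an encoder that is zero on the sample and a fixed unit vector elsewhere has empirical risk 0 and risk 1. We therefore construct an encoder whose interaction with a test point imitates that of the embedded sample.

Fix a finite *codebook* $A\subset B_d$ and put $\Lambda=\log(6n|A|)$. For $z=(x,a)$ and $z'=(x',a')$, write $\ell(z,z')=\ell(x,x',\langle a,a'\rangle)$. For a signed measure $g$ on $\mathcal X\times A$, define
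$$Kg(z)=\int\ell(z,z')\,dg(z'),\qquad \Phi_g(x)=\max_{a\in A}Kg(x,a).$$
For finite $Y\subset\mathcal X$, let $\mathcal G(Y)$ be the set of signed measures on $Y\times A$ of total variation norm at most 1. Unlike the encoders, the functions $\Phi_g$ form a small class.

**Lemma 1.** *For any points $x_1,\dots,x_n$ and any $Y$ with $|Y|\le3n$,*
$$\mathbb E\sup_{g\in\mathcal G(Y)}\Big|\frac1n\sum_i\epsilon_i\Phi_g(x_i)\Big|\le C\sqrt{\Lambda/n}\,\log n.$$

We need uniform convergence when $Y$ contains the sample itself. Let $T=(x_1',\dots,x_n')$ be a second, independent sample, and let $\mu_S$ be the empirical distribution of $S$.

**Lemma 2.** *The quantity $\Delta=\sup_{g\in\mathcal G(S\cup T)}|\mu\Phi_g-\mu_S\Phi_g|$ satisfies $\mathbb E\Delta\le C\sqrt{\Lambda/n}\,\log n$.*

The following procedure is an approachability strategy in the sense of Blackwell (1956), run with exponential weights.

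> **Algorithm 1: Extending an embedding**
>
> *Input:* the sample $S$, an embedding $\mathbf a\in A^n$, and the stream $T$.
>
> Let $\hat\pi=\frac1n\sum_i\delta_{(x_i,a_i)}$, and let $p_1$ be uniform on $[n]\times A\times\{\pm1\}$. For $t=1,\dots,n$:
>
> 1. Set $g_t=\sum_{i,b,\sigma}p_t(i,b,\sigma)\,\sigma\,\delta_{(x_i,b)}$.
> 2. Define $f_t(x)=\arg\min_{a\in A}Kg_t(x,a)$, breaking ties in a fixed order.
> 3. Receive $x_t'$ and set $z_t=(x_t',f_t(x_t'))$.
> 4. Set $R_t(i,b,\sigma)=\sigma\,[\ell(z_t,(x_i,b))-K\hat\pi(x_i,b)]$.
> 5. Update $p_{t+1}\propto p_t\exp\big(\sqrt{\Lambda/(2n)}\,R_t\big)$.
>
> *Output:* the encoder $f$ that maps $x$ to $f_t(x)$ for a uniformly random $t$.

**Theorem 3.** *Let $\ell$ be 1-regular. Let $\mathbf a\in A^n$ depend arbitrarily on $S$, but not on $T$. Then Algorithm 1 satisfies*
$$\mathbb E[\mathcal L(f)-\hat{\mathcal L}(\mathbf a)]\le C\sqrt{\Lambda/n}\,\log n.$$

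The proof splits the error into a martingale term and a term controlled by regret and uniform convergence. Such a split was used for pairwise losses by Wang et al. (2012) and Kar et al. (2013). From the latter we also take the device of integrating out one argument of the loss and moving that integral outside the supremum. The proofs are in Appendices A and B.

### 3.1 Discussion of the dependence on dimension

A $1/n$-net of $B_d$ has $\Lambda=O(d\log n)$, so Theorem 3 gives $\tilde O(\sqrt{d/n})$. Lemma 1 is proved by sparsifying $g$. If the codewords were treated as unrelated symbols, a union bound over $A$ would call for $\Lambda/\delta^2$ atoms at accuracy $\delta$, and the final bound would be $\tilde O(d/\sqrt n)$. Since the loss acts through an inner product, $O(1/\delta^2)$ atoms suffice in any dimension.

The output of Algorithm 1 is randomized. If the loss is convex in its last argument, Jensen's inequality shows that the deterministic encoder $\frac1n\sum_tf_t$ is at least as good.

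## 4. Dimension Independent Rates

Random projection is a standard way to reduce vector programs to bounded dimension (Raghavendra & Steurer, 2009; Barak et al., 2011). A projection to $m$ dimensions perturbs inner products by about $m^{-1/2}$, but its bias is only of order $1/m$. Smooth losses benefit from this.

**Lemma 4.** *Let $\ell$ be $\beta$-regular. For every $m$ and every embedding $\mathbf a$, there is a random embedding $\mathbf a'\in B_m^n$ with $\|a_i'\|=\|a_i\|$ and $\mathbb E\hat{\mathcal L}(\mathbf a')\le\hat{\mathcal L}(\mathbf a)+23m^{-\beta/2}$.*

Balancing $m^{-\beta/2}$ against $\sqrt{m/n}$ gives our upper bound (Appendix C).

**Theorem 5.** *For every $\beta$-regular loss and every $d\le\infty$, there is a learner that uses $2n$ samples and, for every $\mu$, outputs an encoder $f$ with*
$$\mathbb E\mathcal L(f)-\mathcal L^*\le C\,r_{n,d}\log^{3/2}n.$$
*The same bound holds for $\mathbb E|\hat{\mathcal L}^*-\mathcal L^*|$.*

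## 5. Matching Lower Bounds

**Theorem 6.** *There is an absolute constant $C_0$ with the following property. For all $\beta\in[1,2]$, $n$ and $d$ with $d_*\ge C_0$, there are a domain and a $\beta$-regular loss such that:*

*(a) Every learner that uses $n$ samples has, for some finitely supported $\mu$,*
$$\mathbb E\mathcal L(f)-\mathcal L^*\ge r_{n,d}/\log^{C_0}d_*.$$

*(b) For some finitely supported $\mu$, we have $\mathcal L^*-\mathbb E\hat{\mathcal L}^*\ge r_{n,d}/\log^{C_0}d_*$.*

By Theorems 5 and 6, for $d\ge C_0$ and small $\epsilon$, the worst case number of samples needed for excess risk $\epsilon$ is
$$\frac{\min\{d,\ \epsilon^{-2/\beta}\}}{\epsilon^2}$$
up to factors polylogarithmic in $1/\epsilon$.

The construction makes a good encoder memorize about $MN$ bits, where $M\approx\epsilon^{-2}$. One part of the population stores $M$ vectors, each of which a linear loss can retrieve with strength $M^{-1/2}$. Each vector represents a codeword of length $N$. A data point makes a claim about one bit of one codeword. It has low loss only if its own embedding contains that codeword and a proof of the claim. A $\beta$-regular loss can inspect coordinates of size $N^{-1/2}$ with strength $N^{-\beta/2}$, which allows $N\approx\min\{d,\epsilon^{-2/\beta}\}$.

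Feldman (2016) used codes to make a unit vector carry many robust bits. The pattern of retrieving one row and verifying it resembles the Merlin–Arthur protocol of Aaronson & Wigderson (2009). Our verification must use only inner products with directions that do not depend on the claim. The next lemma provides a suitable system of local tests.

**Lemma 7.** *For every sufficiently large power of two $N$, there are a number $Q=\Theta(\log^4N)$, a set of variables $I\supsetneq[N]$, and a family $\mathcal J$ of subsets of $I$ of size at most 3, called scopes, such that:*

*(i) $\mathcal J$ contains all singletons, $|\mathcal J|\le QN$, and each variable lies in at most $Q$ scopes. Also, $\mathcal J$ splits into at most $Q$ families of pairwise disjoint scopes.*

*Moreover, there are a linear code $\mathcal C\subset\mathbb F_2^N$ of dimension at least $N/2$ and, for each $(p,s)\in[N]\times\mathbb F_2$ and $J\in\mathcal J$, a constraint $\Omega_{p,s,J}\subseteq\mathbb F_2^J$, such that:*

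*(ii) Every $z\in\mathcal C$ with $z_p=s$ extends to an assignment in $\mathbb F_2^I$ that satisfies all constraints of $(p,s)$.*

*(iii) If $u^0,u^1\in\mathbb F_2^I$ violate $v_0$ constraints of $(p,0)$ and $v_1$ constraints of $(p,1)$ respectively, then*
$$v_0+v_1+\#\{i\in[N]:u_i^0\ne u_i^1\}\ge N/Q.$$

The proof (Appendix D) adapts the nested codes of Kumar & Mon (2024) and Cohen & Yankovitz (2024).

A further difficulty is that the learner also chooses the vectors that carry out the tests. It can perturb them in a few directions at almost no cost, and use those directions to forge proofs. We prevent this by representing bits with random keys, in the manner of algebraic manipulation detection codes (Cramer et al., 2008). A Rademacher bound shows that no small perturbation can match the keys of many rows at once. The full proof is in Appendix E, which also gives the following.

**Corollary 8.** *For $d=\infty$ and all large $n$, there is a loss for which every learner has worst case expected excess risk at least $n^{-8/17}/\log^Cn$, and which is a polynomial in its last argument, of degree at most 16 and with coefficients of absolute sum at most 1.*

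## 6. Applications

In these examples the loss is rescaled by a constant where necessary.

**Contrastive embeddings.** Take $\ell=\psi(s(x,x')t)$ for an arbitrary symmetric measurable similarity $s$. Theorem 5 gives excess risk $\tilde O(\min\{\sqrt{d/n},n^{-1/4}\})$ for the hinge loss and $\tilde O(\min\{\sqrt{d/n},n^{-1/3}\})$ for the logistic loss. Lemma 4 preserves norms, so the same holds for encoders constrained to the unit sphere.

**Distance based losses.** Theorem 5 also holds for losses that are $\beta$-regular functions of $\|a-b\|^2$. Indeed,
$$\|a-b\|^2=\|b\|^2+\langle(a,\|a\|^2),(-2b,1)\rangle,$$
so the contraction step in Lemma 1 changes only by a constant. In Lemma 4, the change in squared distance is $-2$ times the change in inner product. This covers multidimensional scaling with a squared error on bounded squared dissimilarities.

**Correlation clustering.** Up to a term that does not depend on the partition, the loss is $W(x,x')t$ with $|W|\le1$, and clusters are represented by orthonormal vectors. A sample meets at most $n$ clusters, so we may take $A=\{e_1,\dots,e_n\}$. Theorem 3 extends any clustering of the sample in polynomial time, at a cost of $O(n^{-1/2}\log^{3/2}n)$. Extending an optimal one gives this excess risk against all partitions, with no limit on the number of clusters.

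## 7. Conclusion

Embeddings can be learned under pairwise losses with no restriction on the encoder, and the minimax rate is $\min\{\sqrt{d/n},n^{-\beta/(2\beta+2)}\}$ up to logarithmic factors.

Several questions remain. We have not optimized the power of the logarithm in Theorem 6, which is large. The hard losses are nonconvex, so particular convex losses may admit faster rates. Our guarantees are statistical, since the codebook can be exponential in $d_*$ and minimizing $\hat{\mathcal L}$ can be hard. Finally, we do not know the exact exponent for losses with more than two derivatives.

## References

Aaronson, S. and Wigderson, A. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.

Arora, S., Khandeparkar, H., Khodak, M., Plevrakis, O., and Saunshi, N. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

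Barak, B., Hardt, M., Holenstein, T., and Steurer, D. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011.

Bei, X. and Wu, W. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

Bender, I. and Krauthgamer, R. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

Bengio, Y., Paiement, J.-F., Vincent, P., Delalleau, O., Le Roux, N., and Ouimet, M. Out-of-sample extensions for LLE, Isomap, MDS, eigenmaps, and spectral clustering. *NIPS*, 2003.

Bernasconi, M., Castiglioni, M., Celli, A., Farina, G., and Malavolta, G. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203, 2026.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge, 2006.

Clémençon, S., Lugosi, G., and Vayatis, N. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.

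Cohen, G. and Yankovitz, T. Asymptotically-good RLCCs with $(\log n)^{2+o(1)}$ queries. *CCC*, 2024.

Cramer, R., Dodis, Y., Fehr, S., Padró, C., and Wichs, D. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. *EUROCRYPT*, 2008.

Feldman, V. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.

Foster, D., Greenberg, S., Kale, S., Luo, H., Mohri, M., and Sridharan, K. Hypothesis set stability and generalization. *NeurIPS*, 2019.

Goldreich, O., Goldwasser, S., and Ron, D. Property testing and its connection to learning and approximation. *JACM*, 1998.

He, S. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

Kar, P., Sriperumbudur, B. K., Jain, P., and Karnick, H. C. On the generalization ability of online learning algorithms for pairwise loss functions. *ICML*, 2013.

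Kumar, V. M. and Mon, G. Relaxed local correctability from local testing. *STOC*, 2024.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Mathieu, C. and Schudy, W. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Raghavendra, P. and Steurer, D. How to round any CSP. *FOCS*, 2009.

Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.

von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Ann. Statist.*, 2008.

Wang, Y., Khardon, R., Pechyony, D., and Jones, R. Generalization bounds for online learning algorithms with pairwise loss functions. *COLT*, 2012.

## A. Proofs of Lemmas 1 and 2

The appendices use four standard facts (Ledoux & Talagrand, 1991; Cesa-Bianchi & Lugosi, 2006; Vershynin, 2018).

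- *Contraction.* For $L$-Lipschitz functions $h_j$ and a bounded set of vectors $t$, we have $\mathbb E\sup_t\sum_j\epsilon_jh_j(t_j)\le L\,\mathbb E\sup_t\sum_j\epsilon_jt_j$. If all $h_j(0)=0$, this holds with absolute values on both sides and the factor $2L$.
- *Chaining.* If $0\in V\subset[-1,1]^n$ has covering numbers $\mathcal N(\delta)$ in the normalized Euclidean norm, then $\mathbb E\sup_{v\in V}|\frac1n\sum_i\epsilon_iv_i|\le Cn^{-1/2}\big(1+\int_{n^{-1/2}}^1\sqrt{\log\mathcal N(\delta)}\,d\delta\big)$.
- *Exponential weights.* With at most $e^\Lambda$ experts, gains in $[-2,2]$ and step size $\sqrt{\Lambda/(2n)}$, the average regret over $n$ rounds is at most $\sqrt{8\Lambda/n}$.
- *Random signs.* An $M\times M'$ matrix of independent signs has expected operator norm $O(\sqrt M+\sqrt{M'})$.

**Proof of Lemma 1.** We use Maurey's sampling argument (Pisier, 1981). Every $g\in\mathcal G(Y)$ is the mean of a random atom $\sigma\delta_{(y,b)}$ with $\sigma=\pm1$. Let $g_m$ be the average of $m$ independent copies $\sigma_j\delta_{(y_j,b_j)}$. For fixed $x$,
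$$|\Phi_g(x)-\Phi_{g_m}(x)|\le\Xi:=\max_{a\in A}|K(g_m-g)(x,a)|.$$
Put $\psi_j=\ell(x,y_j,\cdot)$. Symmetrization, followed by contraction applied to $\psi_j-\psi_j(0)$, gives
$$\mathbb E\Xi\le\frac2m\mathbb E\Big|\sum_j\epsilon_j\psi_j(0)\Big|+\frac4m\mathbb E\Big\|\sum_j\epsilon_jb_j\Big\|\le\frac6{\sqrt m}.$$
Changing one atom changes $\Xi$ by at most $2/m$. Hence $\operatorname{Var}\Xi\le1/m$ and $\mathbb E\Xi^2\le37/m$.

Averaging over $x_1,\dots,x_n$, we find that some realization of $\Phi_{g_m}$ is within $\sqrt{37/m}$ of $\Phi_g$ in the empirical $L_2$ norm. As $g$ varies, $g_m$ takes at most $(2|Y||A|)^m\le e^{m\Lambda}$ values. So $\log\mathcal N(\delta)\le38\Lambda/\delta^2$ for $\delta\le1$, and chaining completes the proof. ∎

**Proof of Lemma 2.** We enlarge the class by a ghost sample $\tilde S$, as is done for other sample dependent classes (see Foster et al., 2019). By Jensen's inequality,
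$$\mathbb E\Delta\le\mathbb E\sup_{g\in\mathcal G(S\cup\tilde S\cup T)}\Big|\frac1n\sum_i\big(\Phi_g(\tilde x_i)-\Phi_g(x_i)\big)\Big|.$$
Exchanging $x_i$ with $\tilde x_i$ leaves the index set unchanged, so we may insert random signs. Now condition on the three samples and apply Lemma 1 twice. ∎

## B. Proof of Theorem 3

Let $\pi$ be the law of $(x,f(x))$ for a fresh $x\sim\mu$, and let $\tilde\pi=\frac1n\sum_t\delta_{z_t}$. By symmetry of the loss,
$$\mathcal L(f)-\hat{\mathcal L}(\mathbf a)=\int K(\pi-\tilde\pi)\,d(\pi+\hat\pi)+\int K(\tilde\pi-\hat\pi)\,d(\pi+\hat\pi).\tag{2}$$

*The martingale term.* The first integral is at most
$$\int\max_{b\in A}K(\pi-\tilde\pi)(y,b)\,d(\mu+\mu_S)(y).$$
The measure $\mu+\mu_S$ does not depend on $T$. Condition on $S$ and $\mathbf a$, and fix $y$ and $b$. Then
$$K(\pi-\tilde\pi)(y,b)=\frac1n\sum_t\Big(\mathbb E_{x\sim\mu}\,\ell\big((x,f_t(x)),(y,b)\big)-\ell\big(z_t,(y,b)\big)\Big).$$
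The summands are martingale differences with conditional range at most 2, so the average is sub-Gaussian with variance proxy $1/n$. Its expected maximum over $b$ is at most $\sqrt{2\Lambda/n}$. The first integral in (2) thus has expectation at most $2\sqrt{2\Lambda/n}$.

*The regret term.* Let
$$\rho=\max_{i,b}|K(\tilde\pi-\hat\pi)(x_i,b)|.$$
This is the average gain of the best expert, so $\rho\le\frac1n\sum_t\langle p_t,R_t\rangle+\sqrt{8\Lambda/n}$. By the definition of $f_t$,
$$\langle p_t,R_t\rangle=Kg_t(z_t)-\int Kg_t\,d\hat\pi\le-\Phi_{-g_t}(x_t')+\mu_S\Phi_{-g_t}.$$
Given the past, the right side has mean $(\mu_S-\mu)\Phi_{-g_t}\le\Delta$. Therefore $\mathbb E\rho\le\mathbb E\Delta+\sqrt{8\Lambda/n}$.

Now $\int K(\tilde\pi-\hat\pi)\,d\hat\pi\le\rho$. Also, $g=(\tilde\pi-\hat\pi)/2$ belongs to $\mathcal G(S\cup T)$, so
$$\int K(\tilde\pi-\hat\pi)\,d\pi\le2\mu\Phi_g\le2\mu_S\Phi_g+2\Delta\le\rho+2\Delta.$$
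The second integral in (2) is at most $2\rho+2\Delta$, and Lemma 2 finishes the proof. ∎

## C. Proofs of Lemma 4 and Theorem 5

**Proof of Lemma 4.** On the span of the $a_i$, let $G$ be a matrix with $m$ rows and independent $N(0,1/m)$ entries. Map $a\ne0$ to $\|a\|\,Ga/\|Ga\|$, and map 0 to 0.

Consider unit vectors $a,b$ with $t=\langle a,b\rangle$. Put $X=\|Ga\|^2$, $Y=\|Gb\|^2$, $W=\langle Ga,Gb\rangle$ and $V=\sqrt{XY}$. The new inner product is $t'=W/V$, so $W-t'=t'(V-1)$.

We have $\mathbb EW=t$ and $\operatorname{Var}W\le2/m$. Since $V$ lies between $X$ and $Y$, we also have $\mathbb E(V-1)^2\le4/m$. As $|t'|\le1$, it follows that
$$\mathbb E(t'-t)^2\le(2+\sqrt2)^2/m\le12/m.$$
Next,
$$0\le1-\mathbb EV=\tfrac12\mathbb E(\sqrt X-\sqrt Y)^2\le\mathbb E(X-1)^2+\mathbb E(Y-1)^2=4/m.$$
By Cauchy–Schwarz,
$$|t-\mathbb Et'|=\big|\mathbb E(t'-t)(V-1)+t(\mathbb EV-1)\big|\le11/m.$$
By homogeneity, both bounds hold for all $a,b$ in the ball.

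For $\beta=1$, the claim follows from the Lipschitz property. For $\beta>1$, use $\psi(t')\le\psi(t)+\psi'(t)(t'-t)+|t'-t|^\beta$. The expected increase is at most $11/m+(12/m)^{\beta/2}\le23m^{-\beta/2}$. ∎

**Proof of Theorem 5.** Take an empirical minimizer and let $m=\min\{d,\lceil n^{1/(\beta+1)}\rceil\}$. If $m<d$, apply Lemma 4, at an expected cost of at most $23r_{n,d}$. Round the embedding to a fixed $1/n$-net $A$ of $B_m$ with $|A|\le(3n)^m$, at a cost of at most $2/n$. Then run Algorithm 1. Since $\Lambda=O(d_*\log n)$, Theorem 3 gives
$$\mathcal L^*\le\mathbb E\mathcal L(f)\le\mathbb E\hat{\mathcal L}^*+C\,r_{n,d}\log^{3/2}n.$$
Together with (1), this bounds both the excess risk and $|\mathbb E\hat{\mathcal L}^*-\mathcal L^*|$. Finally, changing one sample point changes $\hat{\mathcal L}^*$ by at most $4/n$, so its variance is at most $4/n$. ∎

## D. Proof of Lemma 7

Write $N=2^H$. Let $1/\gamma$ be the power of two in $[2H,4H)$, and set $w=\gamma^{-2}$, $Q=2w^2$ and $h=H-\log_2w$. For $0\le j\le h$, let $m_j=N/2^j$, so that $m_h=w$.

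**Parity checks.** For each $m\in\{m_0,\dots,m_h\}$, there are $\gamma m$ checks, each a $w$-tuple of positions in $[m]$, with two properties:

1. Every position occurs at most $w$ times in total.
2. Every $e\in\mathbb F_2^m$ of weight between $m/w$ and $3m/w$ has odd parity on at least $\gamma m/4$ checks.

To see this, choose all entries independently and uniformly. Property 1 fails with probability at most $m(3\gamma)^w\le2^{H-w}<1/2$.

A vector of relative weight $q\in[1/w,3/w]$ has odd parity on a given check with probability $(1-(1-2q)^w)/2>0.43$. By Hoeffding's inequality, it violates property 2 with probability at most $\exp(-\gamma m/16)$. For large $N$, there are at most $w^{3m/w}\le\exp(\gamma m/32)$ such vectors. Since $\gamma m\ge1/\gamma$, property 2 also fails with probability less than $1/2$.

**The code.** Identify $[N]$ with $\{0,1\}^H$. A *block of level $j$* consists of the $m_j$ positions with a given prefix of length $j$. Let $\mathcal C$ be the set of words in which every block of every level $j\le h$ has even parity on all checks for length $m_j$. This imposes $(h+1)\gamma N\le N/2$ linear conditions.

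**The constraints.** Introduce layers of variables $u_j(i)$ for $0\le j\le h$ and $i\in[N]$, and identify layer 0 with $[N]$. Divide layer $j$ into its blocks of level $j$. For the pair $(p,s)$, impose the following equations.

- *Copying.* For $j\ge1$, require $u_j(i)=u_{j-1}(i')$, where $i'$ is $i$ with its $j$th bit set to $p_j$.
- *Parity.* For each block of layer $j$ and each of its checks $(i_1,\dots,i_w)$, introduce new variables $y_1,\dots,y_w$. Require $y_1=u_j(i_1)$, $y_l=y_{l-1}+u_j(i_l)$ for $l\ge2$, and $y_w=0$.
- *Output.* Require $u_h(i)=s$ whenever $i$ and $p$ agree in their last $H-h$ bits.

Let $\mathcal J$ consist of all singletons and the variable sets of all these equations, over all $(p,s)$. Let $\Omega_{p,s,J}$ be the set of assignments that satisfy the equations of $(p,s)$ whose variable set is $J$.

There are at most $HN+wN/2\le wN$ variables, and each lies in at most $w+5$ scopes. Greedy coloring splits the scopes into at most $3(w+5)\le Q$ families of disjoint sets. This proves (i).

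For (ii), take $u_j(i)=z(p_1,\dots,p_j,i_{j+1},\dots,i_H)$, and give the variables $y_l$ the values of the partial sums.

For (iii), suppose that the left side is less than $N/w$. Charge each copying equation to the block containing $u_j(i)$, and every other equation to the block for which it was introduced. A uniform string in $\{0,1\}^h$ selects, through its prefixes, one block in each layer. Let $t_j$ count the constraints charged to the selected block of layer $j$ that are violated by $u^0$ or $u^1$. Then
$$\mathbb E\sum_jt_j/m_j\le(v_0+v_1)/N<1/w.$$
Fix a string for which $t_j<m_j/w$ for all $j$, and let $e_j$ be the restriction of $u^0+u^1$ to the selected block of layer $j$.

We show by induction that $|e_j|<m_j/w$. This holds for $j=0$ by assumption. The copying equations map the selected block of layer $j$ injectively into that of layer $j-1$, so
$$|e_j|\le|e_{j-1}|+t_j<3m_j/w.$$
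If $|e_j|\ge m_j/w$, then $e_j$ has odd parity on at least $\gamma m_j/4\ge m_j/w$ checks. Each of these forces a different violated constraint, contradicting the bound on $t_j$.

Since $m_h=w$, we conclude that $e_h=0$ and $t_h=0$. But the selected block of layer $h$ contains an output variable, which must then be 0 in $u^0$ and 1 in $u^1$. This is a contradiction. ∎

## E. Proof of Theorem 6

### E.1 The construction

Let $N$ be the largest power of two with $2QN\le d_*$, where $Q=Q(N)$ is from Lemma 7. Then $N\ge d_*/(C\log^4d_*)$, and we may assume that $N$ is large. Set
$$\tau=Q^{-6},\quad\kappa=Q^{-18},\quad\omega=Q^{-22},\quad\eta=\omega\kappa=Q^{-40},\quad M=\Big\lceil\frac{18n}{\eta^2N}\Big\rceil.$$
Since $n\ge N^{\beta+1}$,
$$M\ge Q^{80}N^\beta\ge(Q^{31}N)^\beta\ge|\mathcal J|.\tag{3}$$
Fix a set $P\subset[N]$ of $N/2$ coordinates such that $\mathcal C$ projects onto $\mathbb F_2^P$.

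**Representing assignments.** We work in $(\mathbb R^2)^I$, which has dimension at most $2QN\le d$. Define positive weights by $\alpha_i^2=(1-\kappa)/N$ for $i\in[N]$, and $\alpha_i^2=\kappa/(|I|-N)$ otherwise.

For $k\in[M]$, $i\in I$ and $\sigma\in\mathbb F_2$, draw a *key* $\varphi_{k,i,\sigma}$ independently and uniformly from the unit circle. Let $\lambda_{k,i,\sigma}$ be its first coordinate, and let $\varphi_k$ denote all keys of row $k$. An assignment $u$ is represented in row $k$ by the unit vector
$$a(k,u)=(\alpha_i\varphi_{k,i,u_i})_{i\in I}.$$

Let $e_i$ be the first basis vector in the $i$th copy of $\mathbb R^2$, and identify the span of these vectors with $\mathbb R^I$. For $J\in\mathcal J$, define
$$c_J=\Big(\sum_{i\in J}\alpha_i^{-2}\Big)^{1/2},\qquad\theta_J=\frac1{c_J}\sum_{i\in J}\frac{e_i}{\alpha_i},\qquad\lambda_{k,J}(u)=\sum_{i\in J}\lambda_{k,i,u_i}.$$
We write $i$ for the singleton scope $\{i\}$. Each $\theta_J$ is a unit vector, and
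$$c_J\langle a(k,u),\theta_J\rangle=\lambda_{k,J}(u),\qquad c_J\theta_J=\sum_{i\in J}c_i\theta_i,\qquad c_J^2\le3QN/\kappa.\tag{4}$$

**Readers.** We construct a distribution $\nu$ on a finite set of *readers* $y$, each with a unit vector $\theta_y\in\mathbb R^I$. For each $J$, divide mass $1/(Q|I|)$ equally among readers for the $2^{|J|}$ coordinatewise sign changes of $\theta_J$. The one with no sign changed is called reader $J$.

The resulting second moment matrix is diagonal, with entries at most $1/|I|$. Add readers with vectors $e_i$ to raise every diagonal entry to $1/|I|$. Taking the trace shows that the total mass is now 1. Thus
$$\mathbb E_\nu\theta_y\theta_y^\top=\mathrm{Id}/|I|,\qquad\nu(J)\ge1/(8Q^2N).\tag{5}$$

**The loss.** The domain consists of four kinds of points:

- *claims* $(k,\varphi_k,p,s)$, with $p\in P$, $s\in\mathbb F_2$ and any value of the keys $\varphi_k$;
- *readers* $y$;
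- *probes* $\xi\in\{\pm1\}^I$;
- *cells* $\zeta\in\{\pm1\}^M$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ outside $(-1,1)$. Define a symmetric function $\ell^\circ$ by the following table, and let it be zero on all other pairs.

| Pair of points | Value of $\ell^\circ$ at inner product $t$ |
|---|---|
| claim and reader $J\in\mathcal J$ | $\prod_{u\in\Omega_{p,s,J}}\chi\big((c_Jt-\lambda_{k,J}(u))/\tau\big)$ |
| probe and reader $y$ | $1-\sqrt{\lvert I\rvert}\,\langle\xi,\theta_y\rangle\,t$ |
| claim and cell | $\omega\,(1-\sqrt M\,\zeta_k\,t)$ |

The product has at most eight factors. Its first two derivatives are $O(c_J/\tau)$ and $O(c_J^2/\tau^2)$, so its first derivative has $(\beta-1)$-Hölder constant $O((c_J/\tau)^\beta)$. Since $c_J^2/\tau^2\le3Q^{31}N$, (3) shows that the Lipschitz and Hölder constants are both $O(\sqrt M)$. The other two entries are affine with coefficients $O(\sqrt M)$, because $|\langle\xi,\theta_y\rangle|\le\sqrt3$. Hence
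$$\ell=\ell^\circ/(C_1\sqrt M)$$
is $\beta$-regular for an absolute constant $C_1$. The keys are part of the description of a claim, so $\ell$ is a single deterministic function.

**The distributions.** Each kind of point receives mass $1/4$. Readers follow $\nu$, and probes and cells are uniform. Claims use the keys $\varphi$ and a uniform pair $(k,p)$. Under $\mu_\varphi$, the bit $s$ is uniform. Under $\mu_{\varphi,Z}$, where $Z\in\mathbb F_2^{[M]\times P}$, we set $s=Z_{kp}$.

Define the *cost* of an encoder as $8C_1\sqrt M$ times its risk. It equals
$$\mathsf{Test}+\mathsf{Probe}+\omega\,\mathsf{Mem},$$
where the three summands are the mean values of $\ell^\circ$ on claim–reader, probe–reader and claim–cell pairs.

### E.2 Consistent claims have low cost

**Lemma 9.** *For every $Z$ there is a deterministic encoder, depending on $\varphi$ and $Z$, whose cost under $\mu_{\varphi,Z}$ has expectation over $\varphi$ at most $2\eta$. This encoder ignores the bit $s$ of a claim.*

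*Proof.* Extend row $k$ of $Z$ to a codeword $z_k$. Let $u^{k,p}$ be the extension of $z_k$ given by Lemma 7(ii) for $(p,Z_{kp})$. Let $v_k$ be the unit vector $N^{-1/2}(\varphi_{k,i,z_k(i)})_{i\in[N]}$, padded with zeros, and let $W=\sum_k\zeta_kv_k$.

Map claims to $a(k,u^{k,p})$, readers to $\theta_y$, probes to $\xi/\sqrt{|I|}$, and cells to $W/\|W\|$. Then $\mathsf{Test}=0$ by (4), and $\mathsf{Probe}=1-\mathbb E\langle\xi,\theta_y\rangle^2=0$. Moreover,
$$\mathsf{Mem}=1-\sqrt{(1-\kappa)/M}\ \mathbb E_\zeta\|W\|.$$
For $k\ne k'$, we have $\mathbb E_\varphi\langle v_k,v_{k'}\rangle^2=1/(2N)$. Taking expectations over both $\varphi$ and $\zeta$ gives $\mathbb E\|W\|^2=M$ and $\mathbb E\|W\|^4\le M^2(1+1/N)$. By Hölder's inequality,
$$\mathbb E\|W\|\ge\frac{(\mathbb E\|W\|^2)^{3/2}}{(\mathbb E\|W\|^4)^{1/2}}\ge\sqrt M\,(1-1/N).$$
Thus $\mathbb E_\varphi\mathsf{Mem}\le\kappa+1/N\le2\kappa$. ∎

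### E.3 Contradictory claims have high cost

Let
$$F_{k,J}=\{\lambda_{k,J}(u)-\lambda_{k,J}(u'):u\ne u'\in\mathbb F_2^J\}.$$
These are the shifts that make one local assignment look like another. For vectors $(a_k)_{k\in[M]}$ and $(D_J)_{J\in\mathcal J}$ in $\ell_2$, call $(k,J)$ a *forgery* if $\langle a_k,D_J\rangle$ is within $4\tau$ of $F_{k,J}$. Let $G(\Gamma)$ be the largest possible number of forgeries subject to
$$\Big(\sum_k\|a_k\|^2\Big)\Big(\sum_J\|D_J\|^2\Big)\le\Gamma^2.$$

**Lemma 10.** $\mathbb E_\varphi G(\Gamma)\le C\big(QMN\sqrt\tau+Q\Gamma\sqrt M/\tau\big)$.

*Proof.* Let $h_{k,J}(t)$ be 1 within distance $4\tau$ of $F_{k,J}$, be 0 beyond distance $5\tau$, and be linear in the distance in between. This function is $1/\tau$-Lipschitz.

The first coordinate of a uniform point on the circle lies in a given interval of length $L$ with probability at most $\sqrt L$. Each of the at most 56 differences defining $F_{k,J}$ is a nonempty signed sum of independent variables of this kind. Hence $\mathbb Eh_{k,J}(t)=O(\sqrt\tau)$ for every fixed $t$. These means contribute the first term of the bound.

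Now fix one of the at most $Q$ families of disjoint scopes. The random functions $h_{k,J}$ are independent as $k$ ranges over $[M]$ and $J$ over this family. The set of admissible matrices $(\langle a_k,D_J\rangle)$ does not depend on the keys. By symmetrization and contraction, the expected supremum of the centered sum is at most
$$\frac2\tau\,\mathbb E\sup\sum_{k,J}\epsilon_{k,J}\langle a_k,D_J\rangle\le\frac{2\Gamma}\tau\,\mathbb E\|(\epsilon_{k,J})\|_{\rm op}=O(\Gamma\sqrt M/\tau),$$
where we used $|\mathcal J|\le M$. Summing over the families proves the lemma. ∎

**Lemma 11.** *Costs are nonnegative. With probability at least $1/2$ over $\varphi$, every encoder has cost at least $16\eta$ under $\mu_\varphi$.*

*Proof.* Fix $\varphi$ and an encoder $f$. Clearly $\mathsf{Test}\ge0$.

*Step 1: claims in the same row receive similar vectors.* Let $V_k=\sqrt M\,\mathbb E[\zeta_kb]$, where $b\sim f(\zeta)$. By Bessel's inequality,
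$$\frac1M\sum_k\|V_k\|^2\le1.\tag{6}$$
If $a$ is the vector of a random claim and $k$ is its row, then
$$\mathsf{Mem}=1-\mathbb E\langle a,V_k\rangle\ge\tfrac12\mathbb E\|a-V_k\|^2.\tag{7}$$

*Step 2: the readers are embedded almost linearly.* Let $b_y\sim f(y)$ and $U=|I|\,\mathbb E[b_y\theta_y^\top]$. Put $\varrho=\|U\|_F/\sqrt{|I|}$. By (5),
$$\mathbb E\|b_y-U\theta_y\|^2=\mathbb E\|b_y\|^2-\varrho^2\le1-\varrho^2.$$
With $a_\xi\sim f(\xi)$, we also have $\mathsf{Probe}=1-\mathbb E\langle a_\xi,U\xi\rangle/\sqrt{|I|}\ge1-\varrho$. Therefore
$$\mathbb E\|b_y-U\theta_y\|^2\le2\,\mathsf{Probe}.\tag{8}$$
Inequalities (7) and (8) hold under all our distributions, so costs are nonnegative.

*Step 3: fixing the vectors.* Suppose that the cost under $\mu_\varphi$ is less than $16\eta$. Then $\mathsf{Mem}\le16\kappa$, and both $\mathsf{Probe}$ and $\mathsf{Test}$ are at most $16\eta$.

Draw $p$ uniformly from $P$. Then independently draw $a_k^s\sim f(k,\varphi_k,p,s)$ and $b_J\sim f(J)$ for all $k,s,J$. Put
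$$D_J=c_Jb_J-\sum_{i\in J}c_ib_i.$$
Say that $(k,s,J)$ *fails* if $|c_J\langle a_k^s,b_J\rangle-\lambda_{k,J}(u)|\ge\tau$ for all $u\in\Omega_{p,s,J}$.

By (7),
$$\mathbb E\sum_k\|a_k^0-a_k^1\|^2\le8M\,\mathsf{Mem}=O(\kappa M).$$
By (4), $D_J$ is unchanged when each $b_y$ is replaced by $b_y-U\theta_y$. Using (4), (5), (8) and the degree bound in Lemma 7(i),
$$\mathbb E\sum_J\|D_J\|^2\le\frac{12QN}{\kappa}\,(Q+1)\cdot8Q^2N\cdot2\,\mathsf{Probe}=O(Q^4\omega N^2)=O(\kappa N^2).$$
A failing triple has $\ell^\circ=1$, so the expected number of failures is at most
$$2M\cdot8Q^2N\cdot\mathsf{Test}=O(\eta Q^2MN).$$
By Markov's inequality, we can fix an outcome in which all three quantities are at most four times these bounds.

*Step 4: decoding.* Define assignments $u^{k,s}$ as follows. If $(k,s,i)$ does not fail, let $u_i^{k,s}$ be a value $\sigma\in\Omega_{p,s,i}$ with $|c_i\langle a_k^s,b_i\rangle-\lambda_{k,i,\sigma}|<\tau$. Otherwise set it to 0. Summing Lemma 7(iii) over the rows shows that there are at least $MN/Q$ events of the following two types.

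- The assignment $u^{k,s}$ violates a scope $J$. Suppose that no triple $(k,s,J)$ or $(k,s,i)$ with $i\in J$ fails. Then $\langle a_k^s,D_J\rangle$ is within $4\tau$ of $\lambda_{k,J}(u)-\lambda_{k,J}(u^{k,s})$ for some $u\in\Omega_{p,s,J}$. This $u$ differs from $u^{k,s}$ on $J$, so $(k,J)$ is a forgery for the vectors $(a_k^s)$ and $(D_J)$.
- We have $u_i^{k,0}\ne u_i^{k,1}$ for some $i\in[N]$. Suppose that neither $(k,0,i)$ nor $(k,1,i)$ fails. Then $(k,i)$ is a forgery for the vectors $(a_k^0-a_k^1)$ and $(D_J')$, where $D_i'=c_ib_i$ for $i\in[N]$ and $D_J'=0$ otherwise.

Note that $\sum_J\|D_J'\|^2\le2N^2$. By Step 3, all three systems of vectors are therefore admissible for $\Gamma=C_2N\sqrt{\kappa M}$, where $C_2$ is an absolute constant. Each failure accounts for at most $Q+1$ events. Hence
$$MN/Q\le O(\eta Q^3MN)+3G(\Gamma).\tag{9}$$

On the other hand, Lemma 10 gives
$$\mathbb E_\varphi G(\Gamma)=O\big(QMN(\sqrt\tau+\sqrt\kappa/\tau)\big)=O(MN/Q^2).$$
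With probability at least $1/2$, $G(\Gamma)$ is at most twice this bound. This event does not depend on $f$, and on it (9) is impossible for large $N$. ∎

### E.4 Completing the proof

By Lemma 11, the optimal cost under $\mu_\varphi$ has expectation at least $8\eta$. Put $q=2n/(MN)$, so that $q\le\eta^2/9$.

**Part (a).** Draw $\varphi$ and an independent uniform $Z$, and give the learner $n$ samples from $\mu_{\varphi,Z}$. Condition on $\varphi$, the sample and the output $f$. The sample reveals $Z_{kp}$ for at most a fraction $q$ of the pairs $(k,p)$, and the remaining bits are still uniform.

The conditional mean of the cost of $f$ under $\mu_{\varphi,Z}$ therefore differs from its cost under $\mu_\varphi$ only through the revealed pairs. The difference in $\mathsf{Test}$ is at most $q$. By (6) and Cauchy–Schwarz, the difference in $\mathsf{Mem}$ is at most $2\sqrt q$. The total difference is at most $3\sqrt q\le\eta$.

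So the learner's expected cost is at least $7\eta$, while the expected optimal cost is at most $2\eta$ by Lemma 9. For some $\varphi$ and $Z$, the expected excess risk is at least
$$\frac{5\eta}{8C_1\sqrt M}\ge\frac{\eta^2}{C}\sqrt{\frac Nn}\ge\frac{r_{n,d}}{\log^{C_0}d_*}.\tag{10}$$

**Part (b).** Draw $\varphi$, $Z$ and a sample as in part (a). Whenever a claim repeats an earlier pair $(k,p)$, replace its bit $s$ by a fresh uniform bit. Given $\varphi$, the result is an i.i.d. sample from $\mu_\varphi$. Each point is altered with probability at most $q$.

Embed this sample with the encoder of Lemma 9. Diagonal terms of the loss vanish, so before the alteration the expected empirical cost is at most $2\eta$. The encoder ignores $s$, so the alteration affects only claim–reader values of $\ell^\circ$, which lie in $[0,1]$. It therefore adds at most $16q\le\eta$ to the expected cost.

The expected empirical optimum is thus at most $3\eta$, while the expected population optimum is at least $8\eta$. For some $\varphi$, the gap in risk is at least the quantity in (10). ∎

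**Proof of Corollary 8.** Take $N$ to be the largest power of two with $(Q^{31}N)^{17}\le n$, and replace $\chi(t)$ by $t^2$. The claim–reader entry becomes a nonnegative polynomial of degree at most 16. Its coefficients have absolute sum $O((Q^{31}N)^8)=O(\sqrt M)$, so the same normalization applies.

Part (a) used only three properties of this entry: it lies in $[0,1]$, it vanishes when $c_Jt$ equals an allowed value $\lambda_{k,J}(u)$, and it equals 1 when $c_Jt$ is at distance at least $\tau$ from all allowed values. The polynomial truncated at 1 has these properties. Removing the truncation can only increase the learner's risk, and it does not affect the encoder of Lemma 9. The excess risk is therefore at least $\eta^2\sqrt{N/n}/C\ge n^{-8/17}/\log^Cn$. ∎
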